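# Density Deconvolution without the Phase: Monotone Inefficiency, Laplace Errors and Fixed Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

The Laplace deconvolution estimator of Cai, Horrace and Parmeter (2020) uses only the modulus of the empirical characteristic function. We ask how accurately the modulus determines a one-sided target density. On the cone of nonincreasing functions on the half-line, we prove that Fourier phase retrieval is Hölder stable in $L_2$, with an absolute constant and the sharp exponent $2/3$. It is Lipschitz stable at every convex member of the cone and at the half-normal density. We then consider bounded nonincreasing densities with a known bound on their support, observed in Laplace noise whose unknown scale lies in a known compact interval. In a cross section, a modulus-based estimator attains the $L_1$ rate $n^{-1/7}$, which cannot be improved even if the intercept and variance are known. In a two-period panel with arbitrary fixed effects, where differencing destroys the phase, the minimax $L_1$ rate is $n^{-1/13}$.

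**JEL No.:** C14, C23, D24

**Keywords:** Phase Retrieval, Laplace Distribution, Stochastic Frontier, Fixed Effects

## 1 Introduction

Cai, Horrace and Parmeter (2020, hereafter CHP) estimate the density $f$ of an error component $u$ from regression residuals that also contain Laplace noise of unknown variance. Building on Meister (2006), their equation (7) applies Fourier inversion to the *absolute value* of the empirical characteristic function, after correcting for the noise. As printed, that estimator is an even function. When $u$ is one-sided, as inefficiency is, its integrated squared error is therefore at least $\|f\|_2^2/2$. Their simulations do not reveal this, because the simulated target has a positive characteristic function.

There are nevertheless good reasons to keep the absolute value. It removes the frontier intercept, which least squares cannot separate from mean inefficiency. It is also all that survives when a two-period panel is differenced to eliminate fixed effects. This raises the question we study: *how accurately can a one-sided density be recovered once its phase has been discarded?*

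We answer it for nonincreasing densities, which include the exponential, half-normal and uniform specifications of frontier analysis. Uniqueness in this class is classical. The Fourier transform has no zeros in the upper half-plane (cf. Pólya, 1918), and the phase is the Hilbert transform of the log-modulus; see Klibanov, Sacks and Tikhonravov (1995). Rosenblatt (1988) and Carnal and Dozzi (1989) treat other uniqueness questions for distributions. The difficulty is stability. The logarithm magnifies errors near zeros of the transform, and the transform of a histogram has infinitely many real zeros.

The closest quantitative result we know is that of Ephremidze, Shargorodsky and Spitkovsky (2016). They bound the distance between two outer functions on the circle, but need the distance between the log-moduli as an input. Steinerberger (2020) obtains stability for functions already known to be close in another norm. Phase retrieval by frames in infinite dimensions is never uniformly stable on the whole space. Cahill, Casazza and Daubechies (2016) and Freeman and Taylor (2025) recover Hölder or Lipschitz bounds on sets that are well approximated by finite-dimensional subspaces. Xia and Xu (2026) treat indicators of finite unions of intervals. Our first result is an inequality for a whole dilation-invariant cone, in terms of the moduli alone:
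$$\|f-g\|_2\le C\,(\|f\|_2+\|g\|_2)^{1/3}\,\big\||h_f|-|h_g|\big\|_2^{2/3}.$$
Here $h_f$ is the Fourier transform, $f$ and $g$ are nonincreasing on $(0,\infty)$, and $C$ is absolute. No smoothness, support bound or lower bound on the transforms is needed, and the exponent is sharp.

Our second result is statistical. The fixed effects frontier model of Greene (2005) is usually estimated with a parametric inefficiency distribution (Chen, Schmidt and Wang, 2014). Nonparametric methods for repeated measurements typically assume symmetric errors (Horowitz and Markatou, 1996), or individual effects independent of the errors (Comte and Kappus, 2015). A recent preprint (arXiv:2612.20451) gives a three-period identification argument without uniform rates. We use two periods, skewed inefficiency and arbitrary effects. For bounded monotone densities with bounded support and Laplace noise of unknown variance, we find the minimax $L_1$ rate without logarithmic loss. The same argument shows that in a cross section the phase can be discarded at no cost in rate. This is the reverse of the approach of Delaigle and Hall (2016), who keep only the phase.

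Section 2 sets out the models and the estimator. Section 3 contains the main results, Section 4 considers unbounded support, and Section 5 concludes. Proofs are in the appendix.

## 2 The Modulus Deconvolution Problem

We consider a cross section ($d=1$) and a two-period panel ($d=2$), each with $n\ge2$ firms:
$$y_j=\alpha+x_j'\beta+u_j+v_j,\qquad\qquad y_{jt}=\alpha_j+x_{jt}'\beta+u_{jt}+v_{jt},\quad t=1,2.\tag{1}$$
The intercept $\alpha$ and the effects $\alpha_j$ are unrestricted. These are cost frontiers; for a production frontier, change the sign of $y$. The orientation must be known, since two periods cannot reveal it (Zhang, 2026).

For $d=1$ put $X_j=x_j$ and $Z_j=\alpha+u_j+v_j$. For $d=2$ put $X_j=x_{j2}-x_{j1}$ and $Z_j=u_{j2}-u_{j1}+v_{j2}-v_{j1}$.

**Assumption 1.** *All the $u$'s and $v$'s are mutually independent. The $u$'s have density $f$. The $v$'s are Laplace$(0,b)$, with $b$ in a known interval $[\underline b,\bar b]\subset(0,\infty)$. The regressors are bounded, i.i.d. across firms, and independent of the errors.*

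**Assumption 2.** *An estimator $\beta_n$ is available with $E|\beta_n-\beta|^4\le Cn^{-2}$.*

Least squares, projected on a compact convex set containing $\beta$, satisfies Assumption 2 when $\operatorname{Var}(X_j)$ is nonsingular and $Eu^4$ is bounded.

Write $h_f(\tau)=\int e^{i\tau x}f(x)\,dx$. The characteristic function of $Z_j$ satisfies
$$|h_Z(\tau)|=|h_f(\tau)|^d\,(1+b^2\tau^2)^{-d}.\tag{2}$$
Let $\mathcal D$ be the cone of nonzero, nonnegative, nonincreasing functions in $L_1\cap L_2(0,\infty)$, extended by zero to the negative half-line. For $M>1$, let $\mathcal M$ be the set of probability densities in $\mathcal D$ that are bounded by $M$ and supported in $[0,1]$. Any other known support bound reduces to this one by rescaling.

Let $\hat Z_j=Z_j-X_j'(\beta_n-\beta)$ be the residuals, and let $\hat h$ be their empirical characteristic function. Given an estimator $\hat b\in[\underline b,\bar b]$, we estimate $|h_f|^d$ by
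$$\hat A(\tau)=(1+\hat b^2\tau^2)^d\,|\hat h(\tau)|.\tag{3}$$
For $d=1$, the CHP estimator is the inverse transform of $\hat A\,1_{[-w,w]}$. We instead look for a monotone density with this modulus. Define
$$\rho_w(A,A')^2=\int_0^w\frac{(A-A')^2}{(1+\tau)^{4d}}\,d\tau,\qquad \hat f\in\arg\min_{g\in\mathcal M}\rho_{w_n}(\hat A,|h_g|^d),\qquad w_n=n^{1/(6d+1)}.\tag{4}$$
A measurable minimizer exists because $\mathcal M$ is compact in $L_1$.

For $f\in\mathcal M$ we estimate $b$ from the tails. Let $\hat S_j=\hat Z_j$ if $d=2$, and $\hat S_j=\hat Z_{2j}-\hat Z_{2j-1}$ if $d=1$. Let $\hat t_k$ be the sample mean of $(|\hat S_j|-1)_+^k/k!$, and set
$$\hat b=\Big(\hat t_2-\sqrt{\hat t_2^{\,2}-\hat t_1\hat t_3}\Big)\Big/\hat t_1.\tag{5}$$
We project (5) on $[\underline b,\bar b]$, and take $\hat b=\underline b$ if it is undefined.

## 3 Stability and Asymptotic Theory

We begin with the deterministic problem. For $f,g\in\mathcal D$ put
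$$\Delta^2=\frac1{2\pi}\int(|h_f|-|h_g|)^2d\tau,\qquad m_f(t)=\int_0^\infty e^{-tx}f(x)\,dx,$$
and let $q=|h_fh_g|^{1/2}$ and $m=(m_fm_g)^{1/2}$. The Laplace transform is an envelope for the modulus: $|h_f(\tau)|\le3m_f(\tau)$ for $\tau>0$. We call $f$ **$\kappa$-regular** if also $|h_f(\tau)|\ge\kappa m_f(\tau)$ for all $\tau>0$. The first lemma measures the damage done where the moduli fall far below their envelopes.

**Lemma 1.** *There is an absolute constant $C$ such that, for all $f,g\in\mathcal D$ and $0<\lambda\le1$,*
$$\|f-g\|_2^2\le C\lambda^{-1}\Delta^2+C\lambda\,\Lambda(\lambda),\qquad \Lambda(\lambda)=\int_0^\infty m^2\log_+^2(\lambda m/q)\,d\tau .$$

Bounding the logarithm directly would give the factor $\lambda^{-2}$. The improvement to $\lambda^{-1}$ is what produces the sharp exponent.

**Theorem 1.** *There is an absolute constant $C$ for which the following hold.*

*(i) For all $f,g\in\mathcal D$, $\ \|f-g\|_2\le C(\|f\|_2+\|g\|_2)^{1/3}\Delta^{2/3}$.*

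*(ii) The exponent $2/3$ cannot be increased, even for two-step probability densities on $[0,2]$.*

*(iii) If $f\in\mathcal D$ is $\kappa$-regular, then $\|f-g\|_2\le C\kappa^{-1/2}\Delta$ for every $g\in\mathcal D$.*

*(iv) Every $f\in\mathcal D$ that is convex on $(0,\infty)$ is $2^{-1/2}$-regular. Every $f\in\mathcal D$ with $C_1\tau^{-\delta}\le|h_f(\tau)|\le C_2\tau^{-\delta}$ for large $\tau$, where $C_1,\delta>0$, is $\kappa$-regular for some $\kappa>0$ depending on $f$.*

The two-sided bound in (iv) is the one in Assumption 3 of CHP, where it serves to estimate the variance. Here it makes phase retrieval Lipschitz stable. The exponential and half-normal densities satisfy it with $\delta=1$. A member of $\mathcal D$ can satisfy it only with $\delta\le1$, so our class complements the range $\delta>1$ assumed by CHP.

For sharp statistical rates we need an inequality that uses only the observed band and accounts for the growth of the noise with frequency.

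**Lemma 2.** *For $d\in\{1,2\}$, $f,g\in\mathcal M$ and $w\ge1$,*
$$\|f-g\|_1\le C\Big(w^{-1}+\rho_w(|h_f|^d,|h_g|^d)^{1/(3d)}\Big),$$
*where $C$ depends only on $M$.*

The proof stops at the first frequency $T$ where one of the two transforms is too small for its logarithm to be controlled. Monotonicity then forces both densities to be close to histograms with bin width $2\pi/T$. Such a histogram is determined by frequencies below $T$, where the logarithm is under control. Thus a near-zero of the transform makes the higher frequencies unnecessary.

**Lemma 3.** *Under Assumptions 1 and 2, $E|\hat h(\tau)-h_Z(\tau)|^2\le C/n$ for $|\tau|\le n^{1/4}$. Uniformly over $f\in\mathcal M$, the estimator (5) satisfies $E(\hat b-b)^2\le C/n$.*

**Theorem 2.** *Let $d\in\{1,2\}$ and let Assumptions 1 and 2 hold. The estimator (3)–(5) satisfies*
$$\sup E\|\hat f-f\|_1\le Cn^{-1/(6d+1)},$$
*where the supremum is over $f\in\mathcal M$, $b\in[\underline b,\bar b]$, and the intercept or fixed effects. Conversely, every estimator based on the full data has maximal $L_1$ risk at least $cn^{-1/(6d+1)}$. The lower bound holds even if $b$ and $\beta$ are known and, when $d=1$, even if $\alpha$ is known. The constants $c,C>0$ depend only on $M$ and the constants in the assumptions.*

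In a cross section the rate is $n^{-1/7}$, so ignorance of the phase, the intercept and the variance costs only a constant factor. In the panel the rate $n^{-1/13}$ is that of a linear inverse problem with smoothness one and degree of ill-posedness five. Four degrees come from the two Laplace errors, and one from the second copy of $f$.

## 4 Two Extensions

### 4.1 Unbounded Support

Theorem 1 turns any estimate of the modulus into an estimate of the density. Let $\hat b\in[\underline b,\bar b]$ be arbitrary. Let $\check f$ be a measurably chosen probability density in $\mathcal D$ that minimizes $\big\||h_g|-\hat A^{1/d}1_{[-w,w]}\big\|_2$ to within $n^{-1/2}$.

**Theorem 3.** *Let Assumptions 1 and 2 hold with $f\in\mathcal D$, and let $1\le w\le n^{1/4}$. Put*
$$r_n=\int_w^\infty|h_f|^2d\tau+w^5n^{-1/d}+\|f\|_2^2\,E|\hat b-b|^{2/d}.$$
*Then $E\|\check f-f\|_2^2\le C(\|f\|_2^{2/3}r_n^{2/3}+r_n)$. If $f$ is $\kappa$-regular, then $E\|\check f-f\|_2^2\le Cr_n/\kappa$. The constant depends only on those in the assumptions.*

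Hence, in both designs, every density in $\mathcal D$ can be estimated consistently whenever $b$ can. For example, take $d=1$, known $b$ and $w=n^{1/6}$. The mean integrated squared error is then $O(n^{-1/9})$ uniformly over all nonincreasing densities bounded by $M$. It is $O(n^{-1/6})$ for the convex ones among them, and for the half-normal. We do not claim that these two rates are minimax.

### 4.2 Unknown Variance without a Tail Restriction

Some restriction beyond monotonicity is needed to learn $b$ from the modulus. For $2/3\le r\le1$ let
$$f_r(x)=e^{-x}\Big\{r^2+2r(1-r)x+\tfrac12(1-r)^2x^2\Big\},\qquad x>0.$$
The polynomial in braces dominates its derivative coefficient by coefficient, so $f_r$ is nonincreasing. Its transform is $(1-ir\tau)^2/(1-i\tau)^3$. Consequently
$$|h_{f_r}(\tau)|/(1+r^2\tau^2)=(1+\tau^2)^{-3/2}\quad\text{for every } r\in[2/3,1].$$
All the pairs $(f,b)=(f_r,r)$ therefore give the same distribution of panel differences. The case $r=1$ is the Laplace–exponential model, which is thus not identified from two-period differences among monotone densities with unknown noise variance.

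## 5 Conclusion

Monotonicity supplies the phase that a modulus-based deconvolution estimator discards, and it does so with a universal Hölder bound. For bounded densities with bounded support, this gives minimax $L_1$ estimation under Laplace noise of unknown variance, both in a cross section and in a two-period panel with fixed effects. We have not determined the minimax rates under squared error. The criterion (4) is not convex, and its computation and finite-sample performance remain to be studied.

## A General Appendix

In Appendices A–C the constants $c,C>0$ are absolute unless stated otherwise. Put $I_K=[K,2K]$ and $J_K=[K/2,4K]$, and let $h_0$ be the transform of $1_{(0,1)}$. Standard facts about conjugate functions are from Garnett (2007, Chapters III and VI).

**Positive real part.** For $f\in\mathcal D$ write $f(x)=\mu_f((x,\infty))$ a.e., so that $\int y\,\mu_f(dy)=\|f\|_1$. For $\operatorname{Im}z\ge0$,
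$$F(z):=-izh_f(z)=\int(1-e^{izy})\,\mu_f(dy).\tag{A.1}$$
Define $G$ from $g$ in the same way, and let $Q=F^{1/2}G^{1/2}$, with principal branches. Each $P\in\{F,G,Q\}$ is analytic with positive real part in the upper half-plane, and continuous up to the real line. For $t>0$, $P(it)$ equals $tm_f(t)$, $tm_g(t)$ or $tm(t)$, respectively. By (A.1) and $\min(2,s)\le3(1-e^{-s})$,
$$P(it)\text{ is nondecreasing},\qquad P(it)/t\text{ is nonincreasing},\qquad|P(t)|\le3P(it).\tag{A.2}$$

**Small values.** We use a standard argument for Kolmogorov's weak-type inequality. For $r>0$, the function $\operatorname{Re}\{r/(r+P)\}$ is bounded, harmonic and nonnegative, and it is at least $1/2$ where $|P|\le r$. The Poisson kernel at $iK$ is at least $c/K$ on $J_K$. Taking $r=sP(iK)$ gives
$$\big|\{\tau\in J_K:|P(\tau)|\le sP(iK)\}\big|\le CsK,\qquad s>0.\tag{A.3}$$
Write $Y=|P|/P(iK)$. Integrating (A.3) gives, for $\lambda>0$,
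$$\int_{J_K}\log_+^2\frac\lambda Y\le C\lambda K,\qquad\int_{J_K}\max(Y,\lambda)^{-2}\le\frac{CK}\lambda,\qquad\int_{J_K}Y^{-3/4}\le CK.\tag{A.4}$$
Also, there is an absolute $c_0\in(0,1]$ such that $Y\ge c_0$ on at least three quarters of $I_K$.

**The phase.** Since $|\arg F|\le\pi/2$, the function $\log F$ lies in $H^2$ of the disc after conformal mapping, and $\log|F|$ has BMO norm at most $C$ on the line. The same holds for $G$. Hence $a=\log|h_f/h_g|$ is even and belongs to $L_2(d\tau/(1+\tau^2))$. Because $F(i),G(i)>0$,
$$h_f=h_g\,e^{a+iHa}\ \text{ a.e.},\qquad Ha(\tau)=\frac2\pi\,\mathrm{p.v.}\!\int_0^\infty\frac{\tau\,a(s)}{\tau^2-s^2}\,ds.\tag{A.5}$$
Here $H$ is the Hilbert transform, written for even functions. On such functions it corresponds to conjugation on the circle, so it is a contraction in $L_2(d\tau/(1+\tau^2))$.

**A weighted inequality.** The following is a quantitative form of the argument of Helson and Szegő (1960). *If $\Phi$ is bounded and analytic in the upper half-plane with $0<\lambda\le\operatorname{Re}\Phi\le1/2$, then every real $\xi\in L_2(\mathbb R)$ satisfies*
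$$\int|\Phi|^2(H\xi)^2\le\frac2\lambda\int|\Phi|^2\xi^2.\tag{A.6}$$
To prove it, let $U=\xi+iH\xi\in H^2$, so that $2\xi^2=|U|^2+\operatorname{Re}U^2$. The function $U^2\Phi(\Phi-1)$ lies in $H^1$ and has integral zero. Therefore
$$2\int|\Phi|^2\xi^2=\int|\Phi U|^2+\operatorname{Re}\int U^2\Phi\,(\bar\Phi+\lambda\Phi-\lambda).$$
If $\Phi=x+iy$, the last factor is $(1+\lambda)x-\lambda-i(1-\lambda)y$. Its real part lies in $[0,(1-\lambda)x]$, so its modulus is at most $(1-\lambda)|\Phi|$. The right side is thus at least $\lambda\int|\Phi U|^2$, which proves (A.6).

## B Proof of Lemma 1

By (A.5),
$$|h_f-h_g|^2\le(|h_f|-|h_g|)^2+q^2(Ha)^2.\tag{B.1}$$
Let $W=\max(q,\lambda m)$ on $(0,\infty)$. We first show that
$$\int_0^\infty q^2(Ha)^2\le C\lambda^{-1}\int_0^\infty W^2a^2.\tag{B.2}$$
For $k\in\mathbb Z$ put $K=2^k$ and $e_k^2=\int_{I_K}W^2a^2$. On $I_K$ write $Ha=H(a1_{J_K})+R_k$.

*The near part.* Let
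$$\Phi=\frac14\Big(\lambda+\frac{Q}{Q+Q(iK)}\Big).$$
Then $\Phi$ is bounded and $\lambda/4\le\operatorname{Re}\Phi\le1/2$. By (A.2), $Q(iK)\le|Q+Q(iK)|\le13Q(iK)$ on $J_K$. Hence on $J_K$,
$$|\Phi|\asymp\max\big(|Q|/Q(iK),\lambda\big)\asymp W/m(K).$$
Inequality (A.6) now gives
$$\int_{I_K}q^2\,\big(H(a1_{J_K})\big)^2\le C\lambda^{-1}(e_{k-1}^2+e_k^2+e_{k+1}^2).$$

*The far part.* Let $\bar a_j$ be the average of $|a|$ on $I_{2^j}$. Cauchy–Schwarz and the second bound in (A.4) give
$$\bar a_j\le C\lambda^{-1/2}2^{-j/2}e_j/m(2^j).$$
By (A.5), on $I_K$,
$$|R_k|\le C\int_0^\infty\min(K^{-1},Ks^{-2})|a(s)|\,ds\le C\sum_j2^{-|j-k|}\bar a_j.$$
By (A.2), $q\le3m(K)$ on $I_K$, and $m(2^k)/m(2^j)\le\max(1,2^{j-k})$. Consequently
$$\|qR_k\|_{L_2(I_K)}\le C\lambda^{-1/2}\sum_j2^{-|j-k|/2}e_j.$$
Summing over $k$ with Young's inequality proves (B.2).

It remains to bound $W|a|$. Let $p_1\ge p_2$ be the two moduli at $\tau$, and let $r=\lambda m(\tau)$.

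- If $q\ge r$, then $W|a|=\sqrt{p_1p_2}\log(p_1/p_2)\le p_1-p_2$.
- If $q<r$, then $|a|=2\log(p_1/r)+2\log(r/q)$, and $r\log(p_1/r)\le p_1-r\le p_1-p_2$.

In both cases
$$W|a|\le2\big||h_f|-|h_g|\big|+2\lambda m\log_+(\lambda m/q).$$
Combining this with (B.1), (B.2) and Plancherel's identity proves the lemma. ∎

## C Proof of Theorem 1

**(i)** On $I_K$ we have $m/q\le2Q(iK)/|Q|$. By (A.4),
$$\Lambda(\lambda)\le C\lambda\sum_k2^km(2^k)^2\le C\lambda\int_0^\infty m_fm_g\le C\lambda\|f\|_2\|g\|_2 .$$
The last step uses the boundedness of the Laplace transform on $L_2(0,\infty)$. With $N=\|f\|_2+\|g\|_2\ge\Delta$, Lemma 1 gives
$$\|f-g\|_2^2\le C(\lambda^{-1}\Delta^2+\lambda^2N^2).$$
Take $\lambda=(\Delta/N)^{2/3}$, or let $\lambda\to0$ if $\Delta=0$.

**(ii)** Let $f=\frac121_{(0,2)}$ and $g=\frac{1+\epsilon}21_{(0,1)}+\frac{1-\epsilon}21_{(1,2)}$, with $0<\epsilon<1$. Then $\|f-g\|_2=\epsilon/\sqrt2$, and
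$$|h_f|^2=|h_0|^2\cos^2\tfrac\tau2,\qquad|h_g|^2=|h_0|^2\big(\cos^2\tfrac\tau2+\epsilon^2\sin^2\tfrac\tau2\big).$$
Since $\sum_k|h_0(\tau+2\pi k)|^2=1$,
$$\Delta^2\le\frac1{2\pi}\int_0^{2\pi}\min\big(\epsilon^2,\epsilon^4/\cos^2\tfrac\tau2\big)\,d\tau\le C\epsilon^3.$$
Letting $\epsilon\to0$ rules out any larger exponent.

**(iii)** Necessarily $\kappa\le1$. Put $\eta=c_0\kappa/96$ and $\lambda=\sqrt{\kappa\eta}\asymp\kappa$. By Lemma 1 it suffices to show that $\Lambda(\lambda)\le C\kappa^{-2}\Delta^2$.

Fix $I=I_K$, and let $\psi=\log_+\big(2\eta\,G(iK)/|G|\big)$ and $E=\{\tau\in I:\psi>0\}$. Regularity gives $(\lambda m/q)^2\le\eta m_g/|h_g|$, so $\log_+(\lambda m/q)\le\psi$ on $I$. Since $2\eta\le c_0$, we have $|E|\le|I|/4$.

The BMO norm of $\psi$ is at most $C$. By the John–Nirenberg inequality, $\int_J\psi^2\le C|J|$ for every interval $J$ on half of which $\psi$ vanishes. Consider the maximal dyadic subintervals $J$ of $I$ with $|E\cap J|>|J|/4$. They cover almost all of $E$, satisfy $|E\cap J|\le|J|/2$, and have total length at most $4|E|$. Hence $\int_I\psi^2\le C|E|$, and $I$ contributes at most $Cm_f(K)m_g(K)|E|$ to $\Lambda(\lambda)$. There are two cases.

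- Suppose $m_g(K)\ge12m_f(K)/c_0$. On three quarters of $I$ we have $|h_g|\ge c_0m_g(K)/2$, while $|h_f|\le3m_f(K)\le c_0m_g(K)/4$.
- Suppose $m_g(K)<12m_f(K)/c_0$. On $E$ we have $|h_g|\le2\eta m_g(K)\le\kappa m_f(K)/4$, while $|h_f|\ge\kappa m_f(K)/2$.

In either case
$$\int_I(|h_f|-|h_g|)^2\ge c\kappa^2m_f(K)m_g(K)|E|.$$
Summing over dyadic $K$ proves (iii).

**(iv)** A convex $f\in\mathcal D$ is a positive mixture of the functions $(y-x)_+$ on $x>0$. For one such function, with $s=\tau y$,
$$\tau^2\big(\operatorname{Re}h_f+\operatorname{Im}h_f-m_f\big)(\tau)=2-\cos s-\sin s-e^{-s}.$$
The right side vanishes with its derivative at $0$ and is convex on $[0,\pi/2]$. Beyond $\pi/2$ it is at least $2-\sqrt2-e^{-\pi/2}>0$. It is therefore nonnegative, and mixing gives $\sqrt2|h_f|\ge m_f$.

Now assume the two-sided bound. Each $I_t$ contains a point where $|h_f|\ge c_0m_f(t)/2$. Thus $m_f(t)=O(t^{-\delta})$, and $|h_f|/m_f$ is bounded below at infinity. By (A.2), this also forces $\delta\le1$. If $h_f(\tau_1)=0$ for some $\tau_1>0$, then (A.1) shows that $\mu_f$ is carried by $(2\pi/\tau_1)\mathbb Z$. Then $h_f$ vanishes at every positive multiple of $\tau_1$, contrary to the lower bound. So $h_f$ has no real zero, and continuity completes the proof. ∎

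## D Proof of Lemma 2

Constants now depend on $M$. Write $\rho_w=\rho_w(|h_f|^d,|h_g|^d)$. It suffices to prove that
$$w\ge2\ \text{ and }\ \rho_w\le w^{-3d}\quad\Longrightarrow\quad\|f-g\|_1\le C/w.\tag{D.1}$$
Indeed, the general case follows by applying (D.1) at $w'=\min(w,\rho_w^{-1/(3d)})$, the bound being trivial if $w'<2$.

For $f\in\mathcal M$, the measure $\mu_f$ is carried by $(0,1]$ and has mass at most $M$. Hence, on the real line,
$$|F|\le2M,\qquad|F'|\le1,\qquad|h_f(\tau)|\le C/(1+|\tau|).$$
Also $F(iK)\ge e^{-1}$ for $K\ge1$. The same bounds hold for $g$.

**Step 1: the log-modulus on average.** The function $\eta=\big||F|-|G|\big|$ is 2-Lipschitz and vanishes at zero. It satisfies $\eta^d\le\tau^d\big||h_f|^d-|h_g|^d\big|$. For $2\le\tau\le w$, it is at least $\eta(\tau)/2$ on $[\tau-\eta(\tau)/4,\tau]\subset[\tau/2,\tau]$. Therefore
$$\eta(\tau)^{2d+1}\le C\int_{\tau/2}^\tau\eta^{2d}\le C\tau^{6d}\rho_w^2\le C(\tau/w)^{6d}.$$
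As $6d/(2d+1)\ge2$ and $\eta\le2M$,
$$\eta(\tau)\le C\min(1,\tau/w)^2,\qquad\tau\ge2.\tag{D.2}$$
Next,
$$|a|=\log\Big(1+\frac\eta{\min(|F|,|G|)}\Big)\le C\eta^{3/4}\big(|F|^{-3/4}+|G|^{-3/4}\big).$$
By (A.4), $\int_{I_K}|a|\le CK\min(1,K/w)^{3/2}$ for $K\ge2$. Summing over dyadic $K$ gives
$$\int_2^\infty|a(s)|\,s^{-2}\,ds\le C/w.\tag{D.3}$$

**Step 2: the first near-zero.** Define
$$T=\inf\{\tau\ge2:\min(|F(\tau)|,|G(\tau)|)\le2M(\tau/w)^2\}.$$
Then $2\le T\le w$. By continuity and (D.2), both $|F(T)|$ and $|G(T)|$ are at most $C(T/w)^2$. Put $\ell=2\pi/T\le\pi$. Taking real parts in (A.1),
$$cT^2\int\operatorname{dist}(y,\ell\mathbb Z)^2\,\mu_f(dy)\le\operatorname{Re}F(T)\le C(T/w)^2.$$
By Cauchy–Schwarz, $\int\operatorname{dist}(y,\ell\mathbb Z)\,\mu_f(dy)\le C/w$, and likewise for $g$. In the representation $f=\int1_{(0,y)}\,\mu_f(dy)$, round each $y$ to the nearest point of $\ell\mathbb Z$, and do the same for $g$. This yields
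$$f-g=\sigma+e,\qquad\sigma=\sum_{0\le j<N}c_j1_{[j\ell,(j+1)\ell)},\qquad N\ell\le1+\pi,\qquad\|e\|_1\le C/w.\tag{D.4}$$

**Step 3: the log-modulus below $T$.** On $[0,T)$ we have $\min(|h_f|,|h_g|)\ge c(1+\tau)/w^2$. For $\tau\ge2$ this follows from the definition of $T$. For $\tau<2$ it follows from $\operatorname{Re}(e^{-i\tau/2}h_f)\ge\cos1$ and the same bound for $g$. Thus, on $[0,T)$,
$$|a|\le Cw^{2d}(1+\tau)^{-d}\,\big||h_f|^d-|h_g|^d\big|.$$
With $a_0=a1_{[-T,T]}$, we obtain
$$\int\frac{a_0^2+(Ha_0)^2}{1+\tau^2}\,d\tau\le Cw^{4d}\,w^{2d-2}\rho_w^2\le Cw^{-2}.\tag{D.5}$$

**Step 4: the phase below $T$.** For $|\tau|\le3T/4$, (A.5) gives
$$h_f=h_g\,e^{i\tau\omega}\,e^{a_0+iHa_0},\qquad\omega(\tau)=\frac2\pi\int_T^\infty\frac{a(s)}{\tau^2-s^2}\,ds.$$
By (D.3), $|\omega|\le C/w$ and $|\omega'|\le C/(wT)$ on this interval. Fix a smooth $\chi$ that equals one on $[-2/3,2/3]$ and is supported in $[-3/4,3/4]$. Put $\chi_T=\chi(\cdot/T)$, and decompose
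$$\chi_T(h_f-h_g)=\chi_T\big(h_f-h_ge^{i\tau\omega}\big)+\nu G,\qquad\nu=\chi_T\,\frac{e^{i\tau\omega}-1}{-i\tau}.$$

The first term is bounded by $C(|a_0|+|Ha_0|)/(1+|\tau|)$. By (D.5), it is the transform of a function $r_1$ with $\|r_1\|_2\le C/w$.

For the second term, write $\nu=-\chi_T\,\omega\int_0^1e^{it\tau\omega}dt$. Since $T\le w$, this gives $|\nu|\le C/w$ and $|\nu'|\le C/(wT)$. By the Carlson–Beurling inequality, the inverse transform of $\nu$ has $L_1$ norm at most $C\|\nu\|_2^{1/2}\|\nu'\|_2^{1/2}\le C/w$. Moreover, $G$ is the transform of a signed measure of total variation at most $2M$. So $\nu G$ is the transform of a function with $L_1$ norm at most $C/w$. By (D.4), the same is true of $\chi_Th_e$. Hence
$$\chi_Th_\sigma=h_{r_1}+h_{r_2},\qquad\|r_1\|_2+\|r_2\|_1\le C/w.\tag{D.6}$$

**Step 5: recovering the histogram.** Fix a smooth $\theta$ supported in $[-2/3,2/3]$ with $\sum_k\theta(\cdot+k)=1$. Since $h_0$ does not vanish on $(-2\pi,2\pi)$, the formula $h_\psi(\tau)=\theta(\tau/2\pi)/h_0(\tau)$ defines a Schwartz function $\psi$. At integers $j$, $(1_{[0,1)}*\psi)(j)$ equals one for $j=0$ and zero otherwise.

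Let $\psi_\ell=\ell^{-1}\psi(\cdot/\ell)$. Its transform is supported where $\chi_T=1$, so
$$c_j=(\sigma*\psi_\ell)(j\ell)=\big((r_1+r_2)*\psi_\ell\big)(j\ell).$$
For $p=1,2$, Jensen's inequality and $\sup_x\sum_j|\psi(j-x)|<\infty$ give
$$\ell\sum_j|(r*\psi_\ell)(j\ell)|^p\le C\|r\|_p^p.$$
Therefore
$$\|\sigma\|_1=\ell\sum_{j<N}|c_j|\le C(N\ell)^{1/2}\|r_1\|_2+C\|r_2\|_1\le C/w.$$
Together with (D.4), this proves (D.1). ∎

## E Proof of Lemma 3

Let $D=\beta_n-\beta$. Taylor's formula gives
$$|\hat h-h_Z|\le\Big|\frac1n\sum_je^{i\tau Z_j}-h_Z\Big|+|\tau||D|\,\Big|\frac1n\sum_jX_je^{i\tau Z_j}\Big|+C\tau^2|D|^2.$$
The second average has mean $h_Z(\tau)EX_j$ and fourth central moment at most $Cn^{-2}$. By Cauchy–Schwarz and Assumption 2,
$$E|\hat h-h_Z|^2\le C\big\{n^{-1}+\tau^2n^{-1}(|h_Z|^2+n^{-1})+\tau^4n^{-2}\big\}.$$
By (2), $|\tau h_Z(\tau)|\le C$. This proves the first claim.

In both designs, the population version $S_j$ of $\hat S_j$ is distributed as $u-u'+v-v'$. The density of $v-v'$ is $(4b)^{-1}(1+|x|/b)e^{-|x|/b}$. Put $V=1-u+u'\in[0,2]$. For $x>0$, the density of $|S_j|$ at $1+x$ is
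$$(A_0/b+A_1x/b^2)\,e^{-x/b},\qquad A_0=\tfrac12E\big[(1+V/b)e^{-V/b}\big],\qquad A_1=\tfrac12Ee^{-V/b}\ge\tfrac12e^{-2/\underline b}.$$
The population moments are therefore $t_k=b^k(A_0+(k+1)A_1)$. It follows that
$$t_2^2-t_1t_3=b^4A_1^2,\qquad b=(t_2-b^2A_1)/t_1.$$
The $t_k$ are bounded, and both $t_1$ and $t_2^2-t_1t_3$ are bounded away from zero. So (5) is uniformly Lipschitz on a ball of fixed radius around $t=(t_1,t_2,t_3)$. Since $\hat b$ is bounded, $|\hat b-b|\le C|\hat t-t|$ always.

On $\{|D|\le1\}$, replacing $\hat S_j$ by $S_j$ changes $\hat t$ by at most $C|D|$ times the sample mean of $1+S_j^2$. All moments of $S_j$ are uniformly bounded, and $P(|D|>1)\le Cn^{-2}$. Cauchy–Schwarz now gives $E(\hat b-b)^2\le C/n$. ∎

## F Proof of Theorem 2

**Upper bound.** By (2), (3) and the bounds on $b$ and $\hat b$,
$$\big|\hat A-|h_f|^d\big|\le C(1+|\tau|)^{2d}\,|\hat h-h_Z|+C|\hat b-b|\,|h_f|^d.\tag{F.1}$$
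Lemma 3 gives $E\rho_{w_n}(\hat A,|h_f|^d)^2\le Cw_n/n=Cw_n^{-6d}$. By the definition of $\hat f$,
$$\rho_{w_n}(|h_{\hat f}|^d,|h_f|^d)\le2\rho_{w_n}(\hat A,|h_f|^d).$$
Lemma 2 and Jensen's inequality then give $E\|\hat f-f\|_1\le C/w_n$.

**Lower bound.** For $d=1$ the construction is of the usual deconvolution type (cf. Fan, 1991). Fix $b$, take $\beta=0$, and take $\alpha=0$ when $d=1$. The regressors are then uninformative.

Let $\gamma=\min(M-1,1/2)$. Choose a nonzero $\Psi\in C_c^\infty(0,1)$ with $\|\Psi^{(6)}\|_\infty\le2\gamma$. For $\theta\in\{0,1\}^N$ define, on $[0,1]$,
$$f_\theta(x)=1+\gamma(1-2x)+\sum_{j=0}^{N-1}\theta_j\zeta_j(x),\qquad\zeta_j(x)=N^{-1}\Psi^{(5)}(Nx-j).$$
Each $f_\theta$ belongs to $\mathcal M$. The $\zeta_j$ have disjoint supports and $L_1$ norm $cN^{-2}$.

Let $p_\theta$ be the density of $Z_j$, and let $k$ be the $d$-fold convolution of the Laplace density. Since $k(x-y)\ge ck(x)$ for $|y|\le1$, we have $p_\theta\ge ck$.

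Suppose $\theta$ and $\theta'$ differ only in coordinate $j$. The transform of $p_\theta-p_{\theta'}$ is bounded by $C|h_{\zeta_j}(\tau)|\,|\tau|^{-(3d-1)}$. For $d=2$ this uses $|h_{f_\theta}(\tau)|\le2M/|\tau|$. As $3d-1\le5$, Plancherel's identity gives
$$\|p_\theta-p_{\theta'}\|_2^2\le CN^{-6d-1}.$$

For the tails, note that $\zeta_j$ is the fifth derivative of a function with the same support interval and $L_1$ norm $CN^{-7}$. Hence $p_\theta-p_{\theta'}=\Gamma^{(5)}*k$, where $\Gamma$ is supported in $[-1,1]$ and $\|\Gamma\|_1\le CN^{-7}$. For $d=2$, this follows by writing the difference of the two autocorrelations as a sum of two convolutions, each containing $\zeta_j$ or its reflection. For $|x|>1$ and $|y|\le1$ we have $|k^{(5)}(x-y)|\le Ck(x)$. Thus $|p_\theta-p_{\theta'}|\le CN^{-7}k$ outside $[-1,1]$. Combining the two regions,
$$\chi^2(p_{\theta'},p_\theta)\le CN^{-6d-1}.$$
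Take $N=\lceil C'n^{1/(6d+1)}\rceil$ with $C'$ large. The laws of $(Z_1,\dots,Z_n)$ at neighboring vertices are then within $1/4$ in total variation.

For $d=2$ an estimator may also use the levels. Draw the $\alpha_j$ independently and uniformly from $[-R,R]$. The law of $(y_{j1},Z_j)$ is then within $C/R$ in total variation of the product of that uniform law and $p_\theta$. For large $R$, the full-data laws at neighboring vertices are within $1/2$. The maximal risk over fixed effects is at least the average risk under this distribution.

By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), when neighboring laws are within $1/2$ in total variation, every estimator of $\theta$ has maximal expected Hamming loss at least $N/4$. Given a density estimator, choose each $\theta_j$ to minimize the $L_1$ distance on the $j$th block. Every wrong coordinate then contributes at least $\|\zeta_j\|_1/2$ to the loss. The maximal $L_1$ risk is therefore at least $c/N\ge c'n^{-1/(6d+1)}$. ∎

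## G Proof of Theorem 3

For $x,y\ge0$ and $d\in\{1,2\}$ we have $(x^{1/d}-y)^2\le|x-y^d|^{2/d}$. By (F.1) and the first part of Lemma 3,
$$E\big\|\hat A^{1/d}1_{[-w,w]}-|h_f|\big\|_2^2\le Cr_n.$$
Let $\Delta$ be the modulus distance between $\check f$ and $f$. Near-minimality and the triangle inequality give $E\Delta^2\le Cr_n$. Plancherel's identity gives $\|\check f\|_2\le\|f\|_2+\Delta$. So Theorem 1(i) yields
$$\|\check f-f\|_2^2\le C\big(\|f\|_2^{2/3}\Delta^{4/3}+\Delta^2\big).$$
Taking expectations and using Jensen's inequality proves the first claim. The second follows from Theorem 1(iii). ∎
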